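\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{Distributional synthetic controls, rank-based economies,\\ and isometries of the Wasserstein line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives necessary and sufficient conditions for distributional synthetic controls to identify the counterfactual distribution of a scalar outcome. All units follow the same continuous dynamics. The method is called valid if an exact pre-treatment fit yields the correct counterfactual for all compactly supported pre-treatment distributions. We consider two nonparametric classes of economies, with any number of pre-treatment periods and no monotonicity assumption. In markets, outcomes may depend on the whole distribution and on a fixed number of randomly drawn individuals, and shocks are uniformly bounded in mean. There the method is valid if and only if individuals are selected and paid according to their rank in one period, as in competitive assignment models. In meetings, outcomes depend only on an exogenous finite number of randomly drawn individuals and on unrestricted shocks. There it is valid if and only if the dynamics is constant or is a selection by rank followed by an affine map. We also prove two converses to the isometry condition of Gunsilius (2020). A nonconstant map preserves the optimal weights of every configuration if and only if it is a scaled isometry. On centered distributions with one pre-treatment period, a dynamics is valid if and only if it is a $1$-Wasserstein limit of scaled, not necessarily surjective, $2$-Wasserstein isometries. The limits of unscaled isometries are characterized by complete positivity of an explicit kernel.
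\end{abstract}

\section{Introduction}

Synthetic controls (Abadie and Gardeazabal 2003, Abadie, Diamond and Hainmueller 2010) impute the untreated outcome of a treated unit by a weighted average of control units. Gunsilius (2020) carries this idea over to distributions. One finds weights for which the average of the controls' quantile functions matches the treated unit before the intervention, and reuses them afterwards. That article asks which production functions make this extrapolation correct. Its answer is a sufficient condition: the dynamics should be a scaled isometry of the $2$-Wasserstein space. It leaves open how to describe all maps that preserve the weights, and which models of individual behavior generate them. The published version (Gunsilius 2023) works with affine production functions.

This leaves a gap between the method and its justification. If an individual's next outcome is a common function of her own past and a shock, then the dynamics is linear in the \emph{distribution}. In that case mixtures of the controls always extrapolate correctly, an observation behind the approaches of Shi et al.\ (2022) and Kato and Ohda (2023). A reason to average \emph{quantile functions} must therefore come from interactions between individuals within a unit.

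In this article we determine which interactions supply that reason, within two large classes. In a \emph{market economy}, the production function may depend on the entire distribution of the unit, for instance through equilibrium prices, while shocks are uniformly bounded in mean. In a \emph{meeting economy}, an outcome is determined by an exogenous finite number of randomly drawn individuals and by unrestricted shocks. We assume no functional form or monotonicity in either class. We assume that the induced dynamics is continuous and common to all units. We ask that an exact fit extrapolate correctly for all compactly supported distributions, and call such a dynamics valid.

Theorems \ref{thm:market} and \ref{thm:meeting} show that validity forces the economy to be organized by rank. In the simplest market case the outcome must be distributed as
\[
b(\text{rank})+\int^{Y}\rho\big(F(y)\big)\,dy+\text{a unit-level term},
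\]
up to reflection. Here $Y$ is the individual's outcome in a single pre-treatment period, $F$ is its distribution function in her unit, and the last term is linear in the unit's quantile functions. This is the form of the wage equation in competitive assignment models (Sattinger 1979, Tervi\"o 2008) and of the envelope formula in Myerson (1981). In meetings, the only nonconstant possibility is selection by rank followed by an affine map, as in second-price auctions or the diffusion of ideas. That such models are linear in quantile functions is well known; see Gimenes and Guerre (2022) for auctions. Our contribution is the converse.

We then return to the isometry condition. Theorem \ref{thm:weights} shows that the only nonconstant maps that preserve the optimal weights of all configurations, including those with imperfect fit, are the scaled isometries. Isometries in the sense of Gunsilius (2020) need not be onto, and this matters. The surjective ones form a finite-dimensional group (Kloeckner 2010). For $p>1$, $p\neq2$, Geh\'er, Titkos and Virosztek (2020) show that all isometric embeddings of the $p$-Wasserstein line into itself are obtained by reflecting and adding a fixed quantile function. Theorem \ref{thm:closure} shows that the case $p=2$ is entirely different. On centered distributions, \emph{every} valid dynamics is a $1$-Wasserstein limit of scaled isometries. We also determine exactly which dynamics are limits of unscaled isometries. The statement resembles the approximation of short maps by isometric embeddings in Nash (1954), though the construction is unrelated.

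These results complement work on estimation and on other outcome spaces, such as Zhang, Zhang and Zhang (2024), Gunsilius, Hsieh and Lee (2022), and Okano and Kurisu (2026). They are also related to Lavenant and Savar\'e (2026), who study when a transformation of measures is induced by a measure-dependent map, and to Lenze (2026), who studies surjective isometries over manifolds. All of our results concern identification in the population.

\section{A generalization of the causal model}

\subsection{The existing model and approach}

Unit $j=1$ is treated and units $j=2,\ldots,J+1$ are controls. There are $T_0\geq1$ pre-treatment periods. Post-treatment periods can be analyzed one at a time, so we fix one. Let $Q_{jt}$ be the quantile function of unit $j$ in period $t\leq T_0$, and let $Q_j^+$ be its post-treatment quantile function in the absence of treatment. All of these are observed except $Q_1^+$.

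Let $\M$ be the cone of nondecreasing integrable functions on $(0,1)$. We identify a distribution with its left-continuous quantile function, so that the Wasserstein distance is $W_p(Q,Q')=\|Q-Q'\|_p$. Distributional synthetic controls choose weights $\lambda$ in the unit simplex that make $\|Q_{1t}-\sum_j\lambda_jQ_{jt}\|_2$ small, and report $\sum_j\lambda_jQ_j^+$. The fit is \emph{exact} if
\begin{equation}\label{eq:fit}
Q_{1t}=\sum_{j=2}^{J+1}\lambda_jQ_{jt}\qquad\text{for all }t\leq T_0.
\end{equation}
The causal model of Gunsilius (2020) is that of Athey and Imbens (2006): the outcome in period $t$ is $h(t,U)$, where only the law of the unobservable $U$ differs between units.

\subsection{The setting with interactions}

Let $X=(Y_1,\ldots,Y_{T_0})$ be the pre-treatment history of an individual. A unit is described by the law $\mu$ of $X$, which may be any compactly supported law on $\R^{T_0}$. We write $F_t$, $Q_t$ and $m_t$ for the distribution function, quantile function and mean of its $t$-th marginal. The joint law need not be observed.

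\begin{definition}\label{def:valid}
A \emph{dynamics} is a map $\mu\mapsto\Phi(\mu)\in\M$ such that $\|\Phi(\mu_n)-\Phi(\mu)\|_1\to0$ whenever $\mu_n\to\mu$ weakly with supports in a fixed compact set. It determines $Q_j^+=\Phi(\mu_j)$ for every unit. It is \emph{valid} if, for all $J$, all $\mu_1,\ldots,\mu_{J+1}$ and all $\lambda$ in the simplex, \eqref{eq:fit} implies $Q_1^+=\sum_j\lambda_jQ_j^+$.
\end{definition}

The proofs use discrete distributions, but it is enough to require validity for marginals with smooth positive densities on an interval. Indeed, keep the copulas and replace each quantile function by its $n$-th Bernstein polynomial plus $q/n$. This preserves \eqref{eq:fit}, and one can let $n\to\infty$.

We study dynamics in which $\Phi(\mu)$ is the quantile function of
\begin{equation}\label{eq:economy}
Y^+=h(X_1,\ldots,X_N,\varepsilon;\mu).
\end{equation}
The $X_i$ are independent draws from $\mu$, for example an individual and her partners or rivals. The pair $(N,\varepsilon)$ is independent of the draws and has the same law in all units, with $N\geq1$. The function $h$ is measurable for each $\mu$.

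\begin{definition}\label{def:economy}
The economy \eqref{eq:economy} is a \emph{market economy} if $N$ is nonrandom and
\[
\sup_\mu E\,\big|Y^+-E[Y^+\mid X_1,\ldots,X_N]\big|<\infty .
\]
It is a \emph{meeting economy} if $h$ does not depend on $\mu$ and $N<\infty$ almost surely.
\end{definition}

Market economies include all models of the form \eqref{eq:economy} with fixed $N$ and either no shock or an additive integrable one. Meeting economies allow shocks to enter in any way and require no moment of $N$. Some restriction is needed for \eqref{eq:economy} to have content, since $Y^+=\Phi(\mu)(\varepsilon)$ with uniform $\varepsilon$ generates any dynamics.

\section{Identification of the counterfactual distribution}

\subsection{Valid dynamics}

For $s\in[0,1]$ let $e_s=\one_{(s,1)}-(1-s)$, the centered quantile function of a binary variable. Then $e_0=e_1=0$, and every bounded quantile function satisfies
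\begin{equation}\label{eq:layer}
Q=m+\int_\R e_{F(y)}\,dy .
\end{equation}
The following preliminary is a vector-valued form of the representation of comonotone additive functionals (Schmeidler 1986, Yaari 1987).

\begin{proposition}\label{prop:rep}
A dynamics is valid if and only if
\begin{equation}\label{eq:rep}
\Phi(\mu)=b+\sum_{t=1}^{T_0}\Big(a_tm_t+\int_\R k_t\big(F_t(y)\big)\,dy\Big)
\end{equation}
for some $b\in\M$, real numbers $a_t$, and $L^1$-continuous curves $k_t:[0,1]\to\M$ with $k_t(0)=k_t(1)=0$.
\end{proposition}

\begin{definition}\label{def:rank}
A dynamics is \emph{rank-and-pay} if it has the form \eqref{eq:rep} and there is a period $t$ such that $k_u(s)$ is a constant function for all $u\ne t$ and all $s$, while
\[
k_t(s)=\ell(s)+\rho(s)\,e_{\psi(s)}
\]
with scalars $\ell(s)\in\R$ and $\rho(s)\geq0$ and a monotone function $\psi:[0,1]\to[0,1]$.
\end{definition}

To interpret this, suppose that $\psi$ is an increasing homeomorphism. Select an individual whose rank $R$ in period $t$ has distribution function $\psi$, and let $Y=Q_t(R)$ be her outcome. Then $\Phi(\mu)$ is the quantile function of
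\begin{equation}\label{eq:wage}
b\big(\psi(R)\big)+\int^{Y}\rho\big(F_t(y)\big)\,dy+\text{a constant depending on }\mu .
\end{equation}
So $\psi$ describes who is selected, $\rho$ is the marginal return at each rank, and $b$ is a prize attached to the rank. The other pre-treatment periods only shift the whole unit.

\subsection{Markets and meetings}

\begin{theorem}[Markets]\label{thm:market}
A dynamics generated by a market economy is valid if and only if it is rank-and-pay. If $N=1$, one can take $\psi(s)=s$ or $\psi(s)=1-s$. Every rank-and-pay dynamics with one of these two choices of $\psi$ is generated by a market economy with $N=1$.
\end{theorem}

\begin{theorem}[Meetings]\label{thm:meeting}
A dynamics generated by a meeting economy is valid if and only if one of the following holds.
\begin{enumerate}
\item[(i)] $\Phi$ is constant.
\item[(ii)] There are a period $t$, numbers $c$ and $a\neq0$, and an increasing homeomorphism $\psi$ of $[0,1]$ such that, for every $\mu$, the outcome $Y^+$ is distributed as $c+aZ$, where $Z$ has distribution function $\psi\circ F_t$.
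\end{enumerate}
\end{theorem}

Both theorems describe the economy up to the distributions it generates, which is all that repeated cross-sections reveal. Without interactions the production function itself is determined.

\begin{corollary}\label{cor:individual}
A dynamics generated by $Y^+=h(X,\varepsilon)$ is valid if and only if the law of $h(x,\varepsilon)$ does not depend on $x$, or there are $t,a,c$ such that $h(x,\varepsilon)=c+ax_t$ almost surely for every $x$.
\end{corollary}

One motivation for distributional synthetic controls was to avoid the rank invariance assumption of the changes-in-changes estimator. Theorem \ref{thm:market} qualifies this motivation. A valid market economy with $N=1$ generates the same distributions as an economy that preserves or reverses the ranks of a single period. What the method gains over changes-in-changes is that the schedule \eqref{eq:wage} may differ between units, because it responds to each unit's own distribution.

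\subsection{Extrapolation and imperfect fit}

Gunsilius (2020) also asks how negative weights should be interpreted. The next result shows that they need no further assumption, and that they exhaust what validity can point-identify.

\begin{proposition}\label{prop:ident}
\begin{enumerate}
\item[(a)] Suppose it is known only that $\Phi$ is valid, or only that it is valid and generated by a market economy. Then $Q_1^+$ is point-identified if and only if \eqref{eq:fit} holds for some real weights that sum to one. In that case $Q_1^+=\sum_j\lambda_jQ_j^+$. Otherwise every value of the counterfactual mean is compatible with the data.
\item[(b)] Let $T_0=1$ and suppose it is known that $\Phi$ is rank-and-pay with $\psi(s)=s$. If two controls have absolutely continuous pre-treatment quantile functions whose derivatives differ almost everywhere, then $Q_1^+$ is identified up to an additive constant, whatever the fit.
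\end{enumerate}
\end{proposition}

\section{The isometry condition}

In this section $T_0=1$, and we write $a$ and $k$ for $a_1$ and $k_1$. Let $\M_2=\M\cap L^2$. A \emph{scaled isometry} is a map $\Psi:\M_2\to\M_2$ with $\|\Psi Q-\Psi Q'\|_2=\tau\|Q-Q'\|_2$ for some $\tau>0$. It is an \emph{isometry} if $\tau=1$. Neither is required to be surjective.

\begin{theorem}[Preservation of the weights]\label{thm:weights}
Let $\Psi:\M_2\to\M_2$ be any nonconstant map. Suppose that, for every target and every two distinct controls, the optimal weights in the simplex remain optimal after $\Psi$ is applied to all three. Then $\Psi$ is a scaled isometry. Conversely, scaled isometries preserve the set of optimal weights for any number of controls.
\end{theorem}

A scaled isometry multiplies the error of the fit by $\tau$. Hence it yields the correct counterfactual only when the fit is exact.

It remains to see how much stronger the isometry condition is than validity. Put
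\[
G(s,s')=\langle e_s,e_{s'}\rangle=\min(s,s')-ss'.
\]
A matrix is \emph{completely positive} if it equals $RR^\top$ for some matrix $R$ with nonnegative entries. For each size, these matrices form a closed convex cone (Berman and Shaked-Monderer 2003). A kernel is completely positive if all its restrictions to finite sets are.

\begin{theorem}[Limits of isometries]\label{thm:closure}
Let $\Phi$ be a dynamics with $T_0=1$.
\begin{enumerate}
\item[(a)] Suppose that $\Phi$ maps mean-zero laws to mean-zero laws. Then $\Phi$ is valid on mean-zero laws if and only if there are scaled isometries $\Psi_n$ with $\|\Psi_nQ-\Phi(Q)\|_1\to0$ for all bounded mean-zero $Q\in\M$.
\item[(b)] There are isometries $\Psi_n$ with $\|\Psi_nQ-\Phi(Q)\|_1\to0$ for all bounded $Q\in\M$ if and only if $\Phi$ has the form \eqref{eq:rep} with $a=\pm1$, every $k(s)$ has mean zero and is square integrable, and the kernel
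\[
G(s,s')-\langle k(s),k(s')\rangle
\]
is completely positive.
\end{enumerate}
In both parts the convergence can be made uniform over the laws in question that are supported in a fixed interval.
\end{theorem}

By part (a), for centered distributions the isometry condition is necessary as well as sufficient for validity, once limits are allowed. The scale factors may diverge along the sequence. The approximating isometries store the distance that $\Phi$ loses in ever thinner tails. For this reason the convergence is in $W_1$; a pointwise $W_2$-limit of isometries is again an isometry.

\section{Illustration}

\emph{Assignment markets.} Workers in a unit have skill quantile function $S$. Jobs $r$ are uniform on $[0,1]$, and a worker of skill $y$ produces $\rho_0(r)y$ in job $r$, where $\rho_0$ is positive, continuous and increasing. Competitive matching is assortative, and the wage quantile function satisfies $dQ=\rho_0\,dS$. Fix the wage level by a common positive labor share. If technology changes to $\rho_1$ in every unit, then $dQ^+=(\rho_1/\rho_0)\,dQ$. This is rank-and-pay with $\psi(s)=s$ and $\rho=\rho_1/\rho_0$. The map from old to new wages is in general nonlinear and different in each unit.

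\emph{Diffusion of ideas.} Suppose individuals meet at a constant Poisson rate and adopt the higher productivity, as in Lucas and Moll (2014) with fixed search effort. After a given time, $F$ becomes $\psi\circ F$ with
\[
\psi(s)=\frac{s}{s+\gamma(1-s)},\qquad\gamma>1 .
\]
This is valid. By Theorem \ref{thm:meeting}, validity is lost if partners instead average their productivities, or if nondegenerate independent noise is added. Combining this $\psi$ with $\rho(s)=(s+\gamma(1-s))/\sqrt\gamma$ gives $\rho(s)\rho(s')G(\psi(s),\psi(s'))=G(s,s')$. With $a=1$ and $b=\ell=0$, this recovers the exotic isometric flow of Kloeckner (2010) as imitation followed by a rank-dependent rescaling.

\emph{First-price auctions.} With $n\geq2$ risk-neutral bidders and independent private values with quantile function $Q$, bids have quantile function $q^{1-n}\int_0^qQ(s)\,d(s^{n-1})$. This dynamics is valid but not rank-and-pay, since binary values produce a continuum of bids. Strategies depend on the distribution, and with discrete values bidders randomize on the scale of the values. So the restrictions in Definition \ref{def:economy} cannot all be dropped.

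\section{Conclusion}

In the markets and meetings studied here, averages of quantile functions extrapolate correctly for all distributions exactly when the economy selects and rewards by rank. This gives distributional synthetic controls a foundation in equilibrium models, and it tells the applied researcher what has to be argued in a given application.

The classification concerns validity for all compactly supported distributions. A dynamics outside it may still extrapolate correctly on a restricted family, such as a location family. Theorem \ref{thm:closure} describes the closure of the set of isometries and does not list its members. Local versions of the classification, and bounds on the bias near a rank-and-pay dynamics, are natural next questions.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association} 105.
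\item Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. \emph{American Economic Review} 93.
\item Athey, S. and Imbens, G. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74.
\item Berman, A. and Shaked-Monderer, N. (2003). \emph{Completely Positive Matrices}. World Scientific.
\item Geh\'er, G., Titkos, T. and Virosztek, D. (2020). Isometric study of Wasserstein spaces: the real line. arXiv:2002.00859.
\item Gimenes, N. and Guerre, E. (2022). Quantile regression methods for first-price auctions. \emph{Journal of Econometrics} 226.
\item Gunsilius, F. (2020). Distributional synthetic controls. arXiv:2001.06118, version dated January 2022.
\item Gunsilius, F. (2023). Distributional synthetic controls. \emph{Econometrica} 91.
\item Gunsilius, F., Hsieh, M. and Lee, M. (2022). Tangential Wasserstein projections. arXiv:2207.14727.
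\item Kato, M. and Ohda, A. (2023). Asymptotically unbiased synthetic control methods by density matching. arXiv:2307.11127.
\item Kloeckner, B. (2010). A geometric study of Wasserstein spaces: Euclidean spaces. \emph{Annali della Scuola Normale Superiore di Pisa} 9.
\item Lavenant, H. and Savar\'e, G. (2026). Continuous transformations of probability measures and their transport representations. arXiv:2604.16653.
\item Lenze, D. (2026). Rigidity of Wasserstein spaces over Riemannian manifolds. arXiv:2606.21986.
\item Lucas, R. and Moll, B. (2014). Knowledge growth and the allocation of time. \emph{Journal of Political Economy} 122.
\item Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6.
\item Nash, J. (1954). $C^1$ isometric imbeddings. \emph{Annals of Mathematics} 60.
\item Okano, R. and Kurisu, D. (2026). Functional synthetic control methods for metric space-valued outcomes. arXiv:2601.07539.
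\item Sattinger, M. (1979). Differential rents and the distribution of earnings. \emph{Oxford Economic Papers} 31.
\item Schmeidler, D. (1986). Integral representation without additivity. \emph{Proceedings of the American Mathematical Society} 97.
\item Shi, C., Sridhar, D., Misra, V. and Blei, D. (2022). On the assumptions of synthetic control methods. \emph{AISTATS}.
\item Tervi\"o, M. (2008). The difference that CEOs make: an assignment model approach. \emph{American Economic Review} 98.
\item Yaari, M. (1987). The dual theory of choice under risk. \emph{Econometrica} 55.
\item Zhang, L., Zhang, X. and Zhang, X. (2024). Asymptotic properties of the distributional synthetic controls. arXiv:2405.00953.
\end{list}

\appendix
\section{Proofs of the results from the main text}

We regard elements of $\M$ as random variables on $(0,1)$, and write $|\cdot|$ for the Lebesgue measure of a set.

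\subsection{Proof of Proposition \ref{prop:rep}}
\begin{proof}
Let $\Phi$ be valid. Putting all weight on one control shows that $\Phi(\mu)$ depends only on $(Q_1,\ldots,Q_{T_0})$. These tuples form a convex cone, on which $\Phi$ preserves convex combinations. So with $b=\Phi(\delta_0)$, the map $A=\Phi-b$ is additive and positively homogeneous. If $\mu^c$ denotes the image of $\mu$ under $x\mapsto cx$, then
\begin{equation}\label{eq:scale}
\Phi(\mu^c)/c=A(\mu)+b/c\longrightarrow A(\mu)\quad\text{in $L^1$ as }c\to\infty .
\end{equation}
Hence $A(\mu)\in\M$. By additivity, $A(\mu)=\sum_tA_t(Q_t)$, where $A_t$ is obtained by setting the other coordinates to zero. Both $A_t(1)$ and $A_t(-1)=-A_t(1)$ are nondecreasing, so $A_t(1)$ is a constant $a_t$. The curve $k_t(s)=A_t(e_s)$ is continuous and vanishes at $0$ and $1$.

For finitely supported $\mu$, the integral in \eqref{eq:layer} is a finite positive combination, which gives \eqref{eq:rep}. The right side of \eqref{eq:rep} is continuous in the sense of Definition \ref{def:valid} by dominated convergence. So the identity extends to all $\mu$.

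Conversely, $\int k_t(F_t(y))\,dy=\int_{(0,1)}k_t(s)\,dQ_t(s)$ is linear in $Q_t$. Thus \eqref{eq:rep} preserves every relation \eqref{eq:fit} whose weights sum to one, whatever their signs.
\end{proof}

We keep the notation $A$, $A_t$ and $\mu^c$ below.

\subsection{Proof of Theorem \ref{thm:market}}
\begin{proof}
Rank-and-pay dynamics are valid by Proposition \ref{prop:rep}. Now let $\Phi$ be valid and generated by a market economy.

\medskip\noindent\emph{First step: removing the shocks.}
Let $\mu$ have finite support of size $n$. Label the atoms, so that the draws live on the finite space $\{1,\ldots,n\}^N$. The probabilities on this space are the same under every $\mu^c$. Let $g_c$ be the conditional mean of $Y^+/c$ given the draws, under $\mu^c$. By \eqref{eq:scale}, $E|g_c|$ stays bounded as $c\to\infty$, so $g_c\to g$ along a subsequence. By Definition \ref{def:economy}, $E|Y^+/c-g_c|\to0$. Hence $A(\mu)$ is the quantile function of $g$.

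It follows that $A(\mu)$ is a step function. Each of its jump points is the probability of a sublevel set of $g$, and any two such sets are nested.

\medskip\noindent\emph{Second step: binary distributions.}
Take $Q_t=e_s$ and set the other coordinates to zero. By the first step, the jump points of $k_t(s)$ lie in $\{\psi(s):\psi\in\Pi\}$. Here $\Pi$ is the finite set of polynomials giving the probabilities of nonempty proper subsets of $\{1,2\}^N$ when the atoms have masses $s$ and $1-s$. Each $\psi\in\Pi$ maps $(0,1)$ into $(0,1)$ and has $\psi(0),\psi(1)\in\{0,1\}$. In particular it is nonconstant.

Let $S\subset(0,1)$ be the set, with finite complement, on which distinct members of $\Pi$ take distinct values. Call $(t,\psi)$ \emph{active} at $s\in S$ if $k_t(s)$ jumps at $\psi(s)$. The set of such $s$ is open. Indeed, for $s'$ close to $s$, continuity of $k_t$ makes $k_t(s')$ nonconstant on a small fixed neighborhood of $\psi(s)$, and its only possible jump there is $\psi(s')$.

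\medskip\noindent\emph{Third step: two active polynomials.}
Let $(t,\psi)$ and $(t,\chi)$ be active on open intervals $I$ and $I'$, with $I$ to the left of $I'$. For $(s,s')\in I\times I'$ take $Q_t=e_s+e_{s'}$, a law with three atoms of masses $s$, $s'-s$ and $1-s'$. Then $A(\mu)=k_t(s)+k_t(s')$ jumps at both $\psi(s)$ and $\chi(s')$. These numbers are therefore the probabilities of two nested subsets of $\{1,2,3\}^N$.

There are finitely many pairs of subsets, so one pair works on a set of $(s,s')$ of positive area. Its two probabilities are polynomials in $(s,s')$, so they equal $\psi(s)$ and $\chi(s')$ identically. Since the subsets are nested,
\begin{equation}\label{eq:sign}
\psi(s)-\chi(s')\quad\text{does not change sign on }0\leq s\leq s'\leq1 .
\end{equation}
Applying this with $\chi=\psi$ on two subintervals shows that every active polynomial is monotone. It is thus a bijection of $[0,1]$.

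Next suppose that $(t,\psi)$ and $(t',\chi)$ are active on open intervals, with $t\neq t'$. Repeat the argument with independent coordinates $Q_t=e_s$ and $Q_{t'}=e_{s'}$, a law with four atoms. It shows that $\psi(s)-\chi(s')$ does not change sign on all of $[0,1]^2$. This is impossible for two bijections. So at most one period $t$ is ever active. For $u\ne t$, the function $k_u(s)$ is constant for $s\in S$, and by continuity for all $s$.

\medskip\noindent\emph{Fourth step: conclusion.}
If the difference in \eqref{eq:sign} is nonpositive, then $\psi(0)\leq\min\chi=0$ and $\chi(1)\geq\max\psi=1$. So both polynomials increase, and $\psi\leq\chi$. If it is nonnegative, both decrease, and $\psi\geq\chi$. Thus all active polynomials have the same direction. If two are active at the same point, their intervals can be chosen in either order, so they coincide.

For $s\in S$, therefore, $k_t(s)$ has at most one jump, and its location is monotone in $s$. An $L^1$-limit of nondecreasing functions with at most two values has at most two values. If the limit is nonconstant, the jump locations converge. Both properties thus extend to all $s$. Let $\rho(s)$ be the size of the jump and $\psi(s)$ its location, and extend $\psi$ monotonically to the set where $\rho=0$. This gives Definition \ref{def:rank}. If $N=1$, then $\Pi=\{s,1-s\}$, and at most one of the two is active.

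Finally, let $\Phi$ be rank-and-pay with $\psi(s)=s$. Let $R$ be the uniform rank of $Y_t$, with ties broken by $\varepsilon$, and put $Y^+=\Phi(\mu)(R)$. Since $R>F_t(y)$ is equivalent to $y<Y_t$, the shock affects only the term $b(R)$. The supremum in Definition \ref{def:economy} is then at most $2\|b\|_1$. For $\psi(s)=1-s$ use $Y^+=\Phi(\mu)(1-R)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:meeting} and Corollary \ref{cor:individual}}
\begin{proof}
In case (ii), $Z$ has quantile function $Q_t\circ\psi^{-1}$, which is linear in $Q_t$. So both cases are valid. Conversely, let $\Phi$ be valid and generated by a meeting economy. Replacing $Y^+$ by $-Y^+$ preserves both properties.

\medskip\noindent\emph{First step: two consequences of finite sampling.}
Let $\mu=\sum_ip_i\delta_{x_i}$ be finitely supported. Recall that $A(\delta_{x_i})=\sum_ta_tx_{it}$ is a constant. We claim that
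\begin{equation}\label{eq:atom}
|\{A(\mu)=A(\delta_{x_i})\}|\geq E[p_i^N].
\end{equation}
By \eqref{eq:scale}, $h(cx_i,\ldots,cx_i,\varepsilon)/c$ converges in probability to $A(\delta_{x_i})$. Under $\mu^c$, this variable equals $Y^+/c$ when all $N$ draws equal $cx_i$, an event of probability $E[p_i^N]$. The portmanteau theorem gives \eqref{eq:atom}. The bound is positive if $p_i>0$, and tends to one as $p_i\to1$.

Let also $\mu'=\sum_ip_i'\delta_{x_i}$ with all $p_i'>0$. For each $\eta>0$ there is a constant $C$, not depending on the points $x_i$, such that for all Borel sets $B$,
\begin{equation}\label{eq:compare}
\begin{aligned}
|\{\Phi(\mu)\in B\}|&\leq C\,|\{\Phi(\mu')\in B\}|+\eta,\\
|\{A(\mu)\in B\}|&\leq C\,|\{A(\mu')\in B\}|+\eta .
\end{aligned}
\end{equation}
For the first line, choose $n_0$ with $P(N>n_0)\leq\eta$ and let $C=\max_i(p_i/p_i')^{n_0}$, which bounds the likelihood ratio of at most $n_0$ draws. The same bound holds for continuous test functions with values in $[0,1]$, and it passes to the limit \eqref{eq:scale}. Approximating $\one_B$ by such functions, in $L^1$ of the sum of the two limit laws, gives the second line.

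Now fix $t$, and write $a=a_t$ and $\kappa_s=A_t(\one_{(s,1)})$. By \eqref{eq:atom},
\begin{equation}\label{eq:ends}
|\{\kappa_s=a\}|\to1\ \text{ as }s\to0,\qquad|\{\kappa_s=0\}|\to1\ \text{ as }s\to1 .
\end{equation}
For $0<s<s'<1$ and $x>0$, the function $x\kappa_s+\kappa_{s'}$ is the image under $A_t$ of the law with atoms $0$, $x$, $x+1$ and masses $s$, $s'-s$, $1-s'$. Likewise $\kappa_s+x\kappa_{s'}$ corresponds to atoms $0$, $1$, $1+x$ with the same masses.

\medskip\noindent\emph{Second step: if $a=0$, then $A_t=0$.}
For $0<s<s'<1$ put
\[
D(s,s')=|\{\kappa_s=0,\ \kappa_{s'}>0\}|,\qquad D'(s,s')=|\{\kappa_s>0,\ \kappa_{s'}=0\}| .
\]
Both $\kappa_s$ and $\kappa_{s'}$ are nondecreasing, so for each pair at least one of these numbers is zero. By dominated convergence,
\[
D(s,s')=\lim_{L\to\infty}\lim_{x\to\infty}|\{0<x\kappa_s+\kappa_{s'}\leq L\}| .
\]
The constant in \eqref{eq:compare} does not depend on $x$ or $L$. Hence if $D$ vanishes at one pair, it is at most $\eta$ at any other pair, for every $\eta>0$. The same argument applies to $D'$, using $\kappa_s+x\kappa_{s'}$. So one of $D$ and $D'$ vanishes identically.

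Suppose that $|\{\kappa_v>0\}|>0$ for some $v\in(0,1)$. Then \eqref{eq:ends} gives $D(s,v)>0$ for $s$ near $0$ and $D'(v,s')>0$ for $s'$ near $1$, a contradiction. Passing to $-Y^+$ excludes negative values. Thus all $\kappa_v$ vanish, and $A_t=0$ by \eqref{eq:rep}.

\medskip\noindent\emph{Third step: if $a>0$, then $A_t$ is a selection by rank.}
Fix $0<s<s'<1$, and let $(w,w')$ be one of $(0,0)$, $(a,0)$ and $(a,a)$. By \eqref{eq:atom}, the set
\[
\{x(\kappa_s-w)+(\kappa_{s'}-w')=0\}
\]
has positive measure for every $x>0$. Outside $\{\kappa_s=w,\ \kappa_{s'}=w'\}$, these uncountably many sets are pairwise disjoint. Therefore
\begin{equation}\label{eq:three}
|\{\kappa_s=w,\ \kappa_{s'}=w'\}|>0\quad\text{for }(w,w')=(0,0),\ (a,0),\ (a,a).
\end{equation}

Suppose $\kappa_s>a$ on $(1-\eta,1)$. For $s'$ near $1$, monotonicity and \eqref{eq:ends} give $\{\kappa_{s'}=a\}\subset(1-\eta,1)$. This contradicts \eqref{eq:three} for $(a,a)$. In the same way, if $\kappa_{s'}<0$ on $(0,\eta)$, then taking $s$ near $0$ contradicts \eqref{eq:three} for $(0,0)$. So $0\leq\kappa_s\leq a$ for all $s$.

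By \eqref{eq:three} for $(a,0)$ and monotonicity, $\kappa_{s'}=0$ on $\{\kappa_s<a\}$ whenever $s'>s$. Letting $s'\downarrow s$ shows that $\kappa_s=0$ almost everywhere on this set. Hence $\kappa_s=a\one_{(\psi(s),1)}$. The function $\psi$ is continuous, with $\psi(0)=0$ and $\psi(1)=1$, and it is strictly increasing by \eqref{eq:three} for $(a,0)$. Thus $A_t(Q)=a\,Q\circ\psi^{-1}$ for step functions, and by continuity for all bounded $Q$.

The case $a<0$ reduces to this one by passing to $-Y^+$. In particular, $a_t\neq0$ implies that $A_t(\one_{(1/2,1)})$ is nonconstant.

\medskip\noindent\emph{Fourth step: one period and no noise.}
If all $a_t$ vanish, $\Phi$ is constant. Otherwise we may assume that $a=a_t>0$ for some $t$. Let $\nu$ be any finitely supported law whose $t$-th coordinate is zero, and let $H=\Phi(\nu)$. We claim that $H$ is constant.

If not, choose $z$ with $\theta=|\{H\leq z\}|\in(0,1)$ and put $s=\psi^{-1}(\theta)$. Replace the $t$-th coordinate by an independent variable equal to $0$ with probability $s$ and to $x>0$ otherwise. The new law $\nu'$ has
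\[
\Phi(\nu')=H+xa\one_{(\theta,1)},
\]
which puts no mass on $(z,z+xa]$. Every atom of $\nu$ is an atom of $\nu'$. So by \eqref{eq:compare}, $H$ puts no mass on that interval either. Since $x$ is arbitrary, $\theta=1$, a contradiction.

Taking $\nu=\delta_0$ shows that $b$ is a constant $c$. Taking $\nu$ with one binary coordinate $u\neq t$ shows that $a_u=0$, and hence $A_u=0$. This proves (ii).

For the corollary, apply the theorem to $\mu=\delta_x$. The converse is immediate.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ident}}
\begin{proof}
(a) Sufficiency was shown at the end of the proof of Proposition \ref{prop:rep}. If no such weights exist, the vector $(1,Q_{11},\ldots,Q_{1T_0})\in\R\times(L^2)^{T_0}$ lies outside the span of the corresponding vectors of the controls. So there are $c\in\R$ and $\omega_t\in L^2$ such that
\[
L(\mu)=c+\sum_t\langle\omega_t,Q_t\rangle
\]
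is zero for every control and one for the treated unit. For each real $x$, the map $\Phi+xL$ is a valid dynamics. It is generated by a market economy if $\Phi$ is, by adding $xL(\mu)$ to $h$. It produces the same observed distributions and shifts $Q_1^+$ by $x$.

(b) Here $dQ_j^+=db+\rho\,dQ_{j1}$ on $(0,1)$, and $\rho$ is continuous on $(0,1)$ because $k_1$ is. If the two controls are $j=2,3$, then $\rho=(Q_3^+-Q_2^+)'/(Q_{31}-Q_{21})'$ almost everywhere. This determines $\rho$, then $db$, and then $dQ_1^+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weights}}

This proof and the next use the unit vectors $u_j=e_{\zeta^j}/\|e_{\zeta^j}\|_2\in\M_2$, for $j\geq1$ and small $\zeta>0$. The formula for $G$ and the identity $\|e_s\|_1=2s(1-s)$ give
\begin{equation}\label{eq:ortho}
\langle u_i,u_j\rangle\to0\quad(i\neq j),\qquad\|u_j\|_1\to0\qquad\text{as }\zeta\to0 .
\end{equation}
In particular $u_j\to0$ weakly in $L^2$.

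\begin{proof}
The converse holds because the objective function depends only on pairwise distances:
\[
\Big\|Q_1-\sum_j\lambda_jQ_j\Big\|_2^2=\sum_j\lambda_j\|Q_1-Q_j\|_2^2-\tfrac12\sum_{i,j}\lambda_i\lambda_j\|Q_i-Q_j\|_2^2 .
\]

Now suppose that $\Psi$ preserves optimal weights. Let $Q_1,Q_2,Q_3$ form an acute triangle. Let $D_{ij}$ be its squared side lengths and $r_{ij}D_{ij}$ those of its image. With $Q_1$ as the target, the optimal weight $\lambda$ on $Q_3$ lies in $(0,1)$, and the first-order condition is $D_{12}-D_{13}=(2\lambda-1)D_{23}$. The same condition holds for the image, even if the image is degenerate. Eliminating $\lambda$ gives
\[
(r_{12}-r_{23})D_{12}=(r_{13}-r_{23})D_{13}.
\]
Label the vertices so that $r_{23}$ is the median of the three ratios. The two sides then have opposite weak signs, so both vanish. Thus $\Psi$ scales all sides of an acute triangle by the same factor.

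Take any $f\neq g$ and $f'\neq g'$ in $\M_2$, and put
\[
z=\tfrac12(f+g)+L(u_1+u_2),\qquad z'=\tfrac12(f'+g')+L(u_1+u_3).
\]
As $\zeta\to0$, the triangles $(f,g,z)$ and $(f',g',z')$ become isosceles, with legs of length at least $\sqrt2L$. All squared sides of $(f,z,z')$ and $(f',z,z')$ tend to $2L^2$ plus constants that do not depend on $L$. So all four triangles are acute if $L$ is large and then $\zeta$ is small. The pairs $(f,g)$, $(f,z)$, $(z,z')$, $(f',z')$ and $(f',g')$ therefore have the same scale factor. This factor is positive because $\Psi$ is nonconstant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:closure}}

Fix a grid $0=s_0<s_1<\cdots<s_n<s_{n+1}=1$ and let $\Gamma=[G(s_i,s_j)]_{i,j=1}^n$. The positive definite square root $\Gamma^{1/2}$ has strictly positive entries. To see this, note that $\Gamma^{-1}$ is tridiagonal with off-diagonal entries $-1/(s_{i+1}-s_i)$. So $\Gamma^{-1}=c(I-Z)$ for large $c$, where $Z$ is entrywise nonnegative, irreducible and of norm less than one. The binomial series for $(I-Z)^{-1/2}$ has positive coefficients, which gives the claim.

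The following lemma constructs the isometries.

\begin{lemma}\label{lem:build}
Let $g_1,\ldots,g_n\in\M$ have mean zero and be constant near $0$ and near $1$. Put $g_0=g_{n+1}=0$, and let $g(s)$ be the piecewise linear interpolation with $g(s_i)=g_i$. Suppose that for some $\tau>0$,
\[
\tau^2\Gamma-[\langle g_i,g_j\rangle]=RR^\top+B^2,
\]
where $R$ is an entrywise nonnegative $n\times p$ matrix and $B$ is symmetric positive definite with strictly positive entries. Then for every $\delta>0$ there are mean-zero $f_s\in\M_2$, $s\in[0,1]$, with
\[
\langle f_s,f_{s'}\rangle=\tau^2G(s,s')\quad\text{for all }s,s',\qquad\sup_s\|f_s-g(s)\|_1\leq\delta .
\]
\end{lemma}

\begin{proof}
\emph{First step: reserving an interval for each cell.}
To the cell $[s_{i-1},s_i]$ assign the interval
\[
(l_i,r_i)=\begin{cases}(0,\ \zeta^{p+2n})&i=1,\\(\zeta^{p+n+i},\ \zeta^{p+n+i-1})&2\leq i\leq n,\\(1-\zeta,\ 1)&i=n+1.\end{cases}
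\]
For small $\zeta$ these intervals are disjoint, and every $g_j$ is constant on each of them. Choose $\alpha_i,\beta_i>0$ such that
\begin{equation}\label{eq:alphabeta}
\alpha_i\beta_i(r_i-l_i)=\tau^2(s_i-s_{i-1}),\qquad\|\alpha_ie_{l_i}\|_2+\|\beta_ie_{r_i}\|_2\to0\ \text{ as }\zeta\to0 .
\end{equation}
For $2\leq i\leq n$, the equation bounds the product of the two norms by $\tau^2\sqrt\zeta/(1-\zeta)$, so it suffices to make the norms equal. For the end cells take $\beta_1=1$ and $\alpha_{n+1}=1$, and use $e_0=e_1=0$.

\medskip\noindent\emph{Second step: the grid points.}
For a symmetric $n\times n$ matrix $X$ define $w_0=w_{n+1}=0$ and
\[
w_i=g_i+\sum_{j=1}^pR_{ij}u_j+\sum_{j=1}^nX_{ij}u_{p+j}+\beta_ie_{r_i}+\alpha_{i+1}e_{l_{i+1}},\qquad1\leq i\leq n .
\]
By \eqref{eq:ortho} and \eqref{eq:alphabeta},
\[
[\langle w_i,w_j\rangle]=[\langle g_i,g_j\rangle]+RR^\top+X^2+E_\zeta(X),
\]
where $E_\zeta$ is a polynomial map of degree at most two whose coefficients tend to zero. The derivative of $X\mapsto X^2$ at $B$ is $H\mapsto BH+HB$. It is invertible on symmetric matrices because $B$ is positive definite. Apply the implicit function theorem with the coefficients of $E_\zeta$ as parameters. This yields $X=X_\zeta\to B$ such that
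\begin{equation}\label{eq:grid}
[\langle w_i,w_j\rangle]=\tau^2\Gamma .
\end{equation}
For small $\zeta$ the entries of $X$ are positive. Then $w_{i-1}-\alpha_ie_{l_i}$ and $w_i-\beta_ie_{r_i}$ are nondecreasing for $1\leq i\leq n+1$. Moreover $\|w_i-g_i\|_1\to0$, and every $w_j$ is constant on every reserved interval.

\medskip\noindent\emph{Third step: filling the cells.}
For $s=(1-v)s_{i-1}+vs_i$ with $v\in[0,1]$, put
\[
\sigma=(1-v)\alpha_i+v\beta_i,\qquad x=\frac{(1-v)\alpha_il_i+v\beta_ir_i}{\sigma},
\]
\[
f_s=(1-v)(w_{i-1}-\alpha_ie_{l_i})+v(w_i-\beta_ie_{r_i})+\sigma e_x .
\]
This function is nondecreasing and has mean zero. Direct evaluation gives
\[
f_s=(1-v)w_{i-1}+vw_i+d_s,\qquad d_s=-(1-v)\alpha_i\one_{(l_i,x)}+v\beta_i\one_{(x,r_i)} .
\]
In particular $d_s=0$ at grid points, so the definitions on adjacent cells agree. The function $d_s$ has integral zero and is supported in $(l_i,r_i)$. It is therefore orthogonal to all $w_j$, and to $d_{s'}$ for $s'$ in any other cell.

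Within one cell, $v\leq v'$ implies $x\leq x'$. On $(l_i,r_i)$ we have $d_s=v\beta_i-\sigma\one_{(l_i,x)}$, and $\sigma(x-l_i)=v\beta_i(r_i-l_i)$. Hence, by \eqref{eq:alphabeta},
\[
\langle d_s,d_{s'}\rangle=-\sigma\int_{l_i}^xd_{s'}=\sigma(x-l_i)(1-v')\alpha_i=\tau^2(s_i-s_{i-1})\,v(1-v').
\]
The same computation, with $\alpha_i=\beta_i=1$ and the cell itself in place of $(l_i,r_i)$, applies to the residuals $e_s-(1-v)e_{s_{i-1}}-ve_{s_i}$. They are orthogonal to all $e_{s_j}$ and across cells, and within a cell their inner products are $(s_i-s_{i-1})v(1-v')$. Together with \eqref{eq:grid}, this gives $\langle f_s,f_{s'}\rangle=\tau^2G(s,s')$ for all $s,s'$.

Finally, $\|d_s\|_1\leq\sqrt{r_i-l_i}\,\|d_s\|_2\leq\tau\sqrt\zeta$. So $f_s-g(s)\to0$ in $L^1$, uniformly in $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
\emph{First step: existence of the approximations.}
In part (a), apply Proposition \ref{prop:rep} to $Q\mapsto\Phi(Q-m)$. This represents $\Phi$ on mean-zero laws as in \eqref{eq:rep}, with $b$ and all $k(s)$ of mean zero. In part (b), the representation is assumed.

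Fix $\delta\in(0,1)$. Choose a grid on which the piecewise linear interpolation of $k$ is uniformly within $\delta$ of $k$ in $L^1$. Let $k_i^\eta$ be the function $q\mapsto k(s_i)\big((q\vee\eta)\wedge(1-\eta)\big)$ minus its mean. As $\eta\to0$ it converges to $k(s_i)$ in $L^1$, and in part (b) also in $L^2$.

In part (a), take $g_i=k_i^\eta$ with $\eta$ small, and $R=0$. For large $\tau$, the matrix $\Gamma-\tau^{-2}[\langle g_i,g_j\rangle]$ is close to $\Gamma$. So it is positive definite and its square root has positive entries. Lemma \ref{lem:build} applies.

In part (b), take $\tau=1$ and $g_i=\sqrt{1-\delta}\,k_i^\eta$. Then, as $\eta\to0$,
\[
\Gamma-[\langle g_i,g_j\rangle]=(1-\delta)\big(\Gamma-[\langle k(s_i),k(s_j)\rangle]\big)+\big(\delta\Gamma+o(1)\big).
\]
The first term is completely positive. For small $\eta$, the second has a positive definite square root with positive entries. Lemma \ref{lem:build} applies again.

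In both cases we obtain curves $f$ for which $\sup_s\|f_s-k(s)\|_1$ is as small as we please. The assignment $e_s\mapsto f_s$ extends to a linear map $V$ on the mean-zero functions in $L^2$, with mean-zero values, that multiplies norms by $\tau$. It preserves monotonicity, because positive combinations of the $e_s$ are dense in the mean-zero part of $\M_2$. Let $\tilde b\in\M_2$ be a truncation of $b$, and define
\[
\Psi Q=\tilde b\pm\tau m+V(Q-m),
\]
using the sign of $a$ in part (b). This is a scaled isometry with factor $\tau$. Let the law of $Q$ be supported in an interval of length $L$, and have mean zero in part (a). By \eqref{eq:layer},
\[
\|\Psi Q-\Phi(Q)\|_1\leq\|\tilde b-b\|_1+L\sup_s\|f_s-k(s)\|_1 .
\]
This gives the required sequences, with the stated uniformity.

\medskip\noindent\emph{Second step: necessity.}
In a Hilbert space, a point of a segment is determined by its distances to the endpoints. So scaled isometries preserve convex combinations, and so do their pointwise limits. This completes part (a). In part (b), it shows that $\Phi$ and all $\Psi_n$ have the form \eqref{eq:rep}.

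Let $a^{(n)}$ and $k^{(n)}$ be the coefficients of $\Psi_n$. The map $\Psi_n-\Psi_n(0)$ preserves inner products, by polarization. Hence $a^{(n)}=\pm1$, each $k^{(n)}(s)$ has mean zero, and $\langle k^{(n)}(s),k^{(n)}(s')\rangle=G(s,s')$. Evaluating at $0$, $1$ and $e_s$ shows that $a^{(n)}\to a$ and $k^{(n)}(s)\to k(s)$ in $L^1$. Thus $a=\pm1$, each $k(s)$ has mean zero, and $k(s)\in L^2$ by Fatou's lemma.

Fix finitely many points $s_i$ and $\eta\in(0,1/2)$, and write $v_i=k^{(n)}(s_i)$. Each $v_i$ is nondecreasing with $\|v_i\|_2\leq1/2$. So $v_i\leq1$ on $(0,\eta)$ and $v_i\geq-1$ on $(1-\eta,1)$. Writing $v^\pm$ for the positive and negative parts, the Cauchy--Schwarz inequality gives
\[
G(s_i,s_j)-\int_\eta^{1-\eta}v_iv_j=\int_0^\eta v_i^-v_j^-+\int_{1-\eta}^1v_i^+v_j^++O(\sqrt\eta),
\]
uniformly in $n$. Gram matrices of nonnegative functions are completely positive, by approximation with simple functions. The matrix on the left is therefore within $O(\sqrt\eta)$ of the completely positive cone.

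On $[\eta,1-\eta]$ the $v_i$ are bounded by $\eta^{-1/2}$, so they converge to $k(s_i)$ in $L^2$ there. Let $n\to\infty$ and then $\eta\to0$. Since the cone is closed, it contains $[G(s_i,s_j)-\langle k(s_i),k(s_j)\rangle]$.
\end{proof}

\end{document}
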